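\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ed}{\overline{\epsilon}_{\mathrm{d}}}
\newcommand{\er}{\overline{\epsilon}_{\mathrm{r}}}
\newcommand{\sd}{s_{\mathrm{d}}}
\newcommand{\sr}{s_{\mathrm{r}}}
\newcommand{\tV}{\tilde V}

\begin{document}
\allowdisplaybreaks

\title{The Exact Cost of Maximal Error in the Random-Coding Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the maximal error probability of the best code can exceed the tie-aware random-coding union (RCU$^*$) bound, for finite alphabets and pairwise-independent codewords. With randomized decoders, the supremum of their ratio over all channels, input distributions and codebook sizes is exactly $8/(8-\pi)\approx1.647$. Under a uniform input it is exactly $\pi/2$ over input-transitive channels, and exactly $1$ over channels in which any two inputs are exchanged by a symmetry. With deterministic decoders it is $2$ in all three classes. The channels that approach these ratios have large alphabets. For additive channels of characteristic two, a deterministic decoder meets the bound at every codebook size for which the bound is below $1/2$. The method also shows that the third-order term of the Gaussian channel, with a per-codeword power constraint, remains $\frac12\log n$ under maximal error.
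\end{abstract}

\section{Introduction}

Suppose that a union bound promises $M$ codewords with a small average error probability. What can be promised to every single message? The textbook answer is expurgation: draw twice as many codewords and discard the worse half. Doubling the codebook may double the bound, and Markov's inequality doubles it again. How much of this factor of four is really lost? It turns out that this depends on the symmetry of the channel and on whether the decoder may toss coins, and that the loss can be found exactly.

Our benchmark is the RCU$^*$ bound of Haim, Kochman and Erez~\cite{HKE}. It refines the random-coding union (RCU) bound of Polyanskiy et al.~\cite{PPV} by charging half an error for each tie. Both bounds concern the average error probability. The direct maximal-error bounds of~\cite{Feinstein} and \cite[Thms.~21, 22, 25]{PPV} rest on threshold tests rather than on maximum-likelihood (ML) decoding. The ML bounds have been carried over to maximal error by means of linear codes. This is done in \cite[App.~A]{PPV}, with a randomized decoder, for a class that includes the binary symmetric and erasure channels (BSC and BEC). It is done in \cite[Thm.~2]{HKE}, with a deterministic decoder, for additive channels over $\FF_q$. In both cases $M$ must be a power of the field size. The authors of~\cite{HKE} note this restriction, and ask whether randomization is needed.

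Table~\ref{tab} shows how far their theorem can be extended. On the BSC, the BEC and similar channels, the restriction on $M$ can be removed. On general channels the bound fails under maximal error, and randomization recovers only a part of the loss. For every entry we prove a coding theorem and construct channels that match it. We also find the best trade-off between a reduction in rate and an increase in error probability. We know of no earlier general constant better than that of expurgation.

\begin{table}[t]
\caption{Supremum of the ratio of the optimal maximal error probability to the RCU$^*$ bound, over finite-alphabet channels and all $M\ge2$. The last two rows use a uniform input.}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Channels & Deterministic & Randomized\\
 & decoder & decoder\\
\hline
Arbitrary & $2$ & $8/(8-\pi)$\\
Transitive & $2$ & $\pi/2$\\
Pair-symmetric & $2$ & $1$\\
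\hline
\end{tabular}
\end{table}

\section{Notation and Background}

A channel $V(y|x)$ has finite alphabets $\cX$ and $\cY$, except in Section~\ref{sec:gauss}. A block of $n$ channel uses is treated as a single letter. A codebook is a list $x_1,\ldots,x_M$ of inputs, not necessarily distinct, where $M\ge2$. Let $\epsilon_m$ be the error probability given message $m$. We write $\ed(M)$ and $\er(M)$ for the minimum of $\max_m\epsilon_m$ over all codebooks and over all deterministic, respectively randomized, decoders.\footnote{Private randomness at the encoder does not help: once the decoder is fixed, each message can use its best input.}

Fix an input distribution $P$. Let $X$ and $\bar X$ be independent with law $P$, and let $Y$ be the output produced by $X$. Define
\begin{align}
u(x,y)={}&\PP\big(V(y|\bar X)>V(y|x)\big)\nonumber\\
&+\tfrac12\PP\big(V(y|\bar X)=V(y|x)\big),
\end{align}
and, for real $\mu>0$,
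\begin{align}
\rho(\mu)=\EE\min\{1,\mu\,u(X,Y)\}.
\end{align}
In the notation of~\cite{HKE}, $u=1-Z-W/2$, and the RCU$^*$ bound for a pairwise-independent ensemble is
\begin{align}
\epsilon_{\mathrm{RCU}^*}=\rho(M-1).
\end{align}
Note that $\rho(\mu)>0$, and that $\rho(c\mu)\le c\rho(\mu)$ for $c\ge1$.

\begin{definition}[Symmetry classes]
A symmetry of $V$ is a pair of permutations, $\varphi$ of $\cX$ and $\psi$ of $\cY$, with $V(\psi(y)|\varphi(x))=V(y|x)$ for all $x,y$. The channel is \emph{transitive} if any input is mapped to any other by some symmetry. It is \emph{pair-symmetric} if any two inputs are exchanged by some symmetry.
\end{definition}

Every additive channel over a finite group is transitive. So is every memoryless channel whose input is restricted to one type class. The following are pair-symmetric at every blocklength: the $q$-ary symmetric and erasure channels, all binary-input output-symmetric channels, and all binary-input memoryless channels restricted to words of a fixed weight. In the last case the exchange is a permutation of the coordinates.

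As in Gallager's type-I bound~\cite{Gallager}, we separate the bad channel realizations from the rest. Given $\mu$, let
\begin{align}
\tV(y|x)&=V(y|x)\ind{\mu u(x,y)\le1},\\
a(x)&=1-\sum_y\tV(y|x).
\end{align}
We measure the confusability of two inputs in two ways:
\begin{align}
\sd(x,x')&=\sum_y\min\{\tV(y|x),\tV(y|x')\},\\
\sr(x,x')&=\sum_y\frac{\tV(y|x)\tV(y|x')}{\tV(y|x)+\tV(y|x')},
\end{align}
where $0/0=0$. Both are symmetric functions.

\begin{lemma}\label{lem:split}
We have $\rho(\mu)=A+B$, where
\begin{align}
A=\EE\,a(X),\qquad B=\frac\mu2\,\EE\,\sd(X,\bar X).
\end{align}
\end{lemma}
\begin{IEEEproof}
By definition, $A=\PP(\mu u(X,Y)>1)$. Fix $y$, and put $F=\tV(y|X)$ and $\bar F=\tV(y|\bar X)$. Since $u(x,y)$ is a nonincreasing function of $V(y|x)$, truncation removes only the smallest likelihoods. Thus, when $F>0$, the values $F$ and $\bar F$ compare in the same way as $V(y|X)$ and $V(y|\bar X)$. By symmetry,
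\begin{align}
\EE\min\{F,\bar F\}&=\EE\big[F\,(2\cdot\ind{\bar F>F}+\ind{\bar F=F})\big]\nonumber\\
&=2\,\EE[F\,u(X,y)].\label{eq:minid}
\end{align}
Summing over $y$ gives $B=\EE[\mu u\,\ind{\mu u\le1}]$, where $u=u(X,Y)$.
\end{IEEEproof}

\section{Bounds for Arbitrary Channels}

\subsection{Decoders with Symmetric Union Bounds}

Under ML decoding, one codeword may harm another much more than it is harmed in return. We therefore use bounds in which the two are charged equally. The randomized rule below is the stochastic likelihood decoder~\cite{YAG}, applied to $\tV$.

\begin{lemma}\label{lem:dec}
Every codebook has a deterministic decoder satisfying
\begin{align}\label{eq:load}
\epsilon_m\le a(x_m)+\sum_{m'\ne m}s(x_m,x_{m'})\quad\text{for all }m
\end{align}
with $s=\sd$, and a randomized decoder satisfying \eqref{eq:load} with $s=\sr$.
\end{lemma}
\begin{IEEEproof}
Write $F_m=\tV(y|x_m)$, and let $e_m(y)$ be the probability of not deciding on $m$ at output $y$. Since $\tV\le V$, we have $\epsilon_m\le a(x_m)+\sum_yF_me_m(y)$.

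The deterministic decoder picks any maximizer of $F_m$. Then
\begin{align*}
F_me_m(y)\le\sum_{m'\ne m}F_m\ind{F_{m'}\ge F_m}\le\sum_{m'\ne m}\min\{F_m,F_{m'}\}.
\end{align*}
The randomized decoder picks $m$ with probability proportional to $F_m$, and acts arbitrarily if all of these vanish. Then
\begin{align*}
F_me_m(y)=\sum_{m'\ne m}\frac{F_mF_{m'}}{\sum_jF_j}\le\sum_{m'\ne m}\frac{F_mF_{m'}}{F_m+F_{m'}}.
\end{align*}
Summing over $y$ completes the proof.
\end{IEEEproof}

For a given pair of inputs, $\sr$ can be almost as large as $\sd$. This reflects the known factor of two between stochastic and ML decisions~\cite{MM}. For a random pair it is smaller by a definite factor. We show this by comparing Fourier transforms, a method used for inequalities between means in~\cite{BP}.

\begin{lemma}\label{lem:pi}
If $F$ and $\bar F$ are i.i.d., bounded and nonnegative, then
\begin{align}
\EE\,\frac{F\bar F}{F+\bar F}\le\frac\pi4\,\EE\min\{F,\bar F\}.
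\end{align}
Consequently, $\EE\,\sr(X,\bar X)\le\frac\pi4\,\EE\,\sd(X,\bar X)$.
\end{lemma}
\begin{IEEEproof}
Both integrands vanish if $F\bar F=0$. Otherwise let $\ell=\ln(F/\bar F)$. The Fourier integrals of $e^{-|\ell|/2}$ and $1/\cosh(\ell/2)$ give
\begin{align*}
\frac\pi4\cdot\frac{\min\{F,\bar F\}}{\sqrt{F\bar F}}&=\frac\pi4e^{-|\ell|/2}=\frac12\int_{\mathbb R}\frac{e^{\mathrm i\omega\ell}}{1+4\omega^2}\,d\omega,\\
\frac{\sqrt{F\bar F}}{F+\bar F}&=\frac1{2\cosh(\ell/2)}=\frac12\int_{\mathbb R}\frac{e^{\mathrm i\omega\ell}}{\cosh\pi\omega}\,d\omega.
\end{align*}
Multiply by $\sqrt{F\bar F}$, subtract, and take expectations. The right side of the claim exceeds the left side by
\begin{align*}
\frac12\int_{\mathbb R}\Big(\frac1{1+4\omega^2}-\frac1{\cosh\pi\omega}\Big)\big|\EE F^{1/2+\mathrm i\omega}\big|^2d\omega,
\end{align*}
where $0^{1/2+\mathrm i\omega}=0$. This is nonnegative, because $\cosh\pi\omega\ge1+\pi^2\omega^2/2\ge1+4\omega^2$. For the last statement, take $F=\tV(y|X)$ and sum over $y$.
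\end{IEEEproof}

\subsection{Maximal-Error Union Bounds}

It remains to make the right side of \eqref{eq:load} small for all messages at once. We combine two ideas from graph theory: the quadratic program of Motzkin and Straus~\cite{MS}, and the exchange argument of Lov\'asz~\cite{Lovasz}.

\begin{lemma}\label{lem:select}
Let $a\ge0$ be a function on $\cX$, and let $s\ge0$ be a symmetric function on $\cX^2$. Put $A=\EE\,a(X)$ and $S=(M-1)\,\EE\,s(X,\bar X)$. If
\begin{align}\label{eq:cond}
\lambda>A\quad\text{and}\quad(\lambda-A)^2\ge\lambda S,
\end{align}
then there is a codebook for which the right side of \eqref{eq:load} is at most $\lambda$ for every $m$.
\end{lemma}
\begin{IEEEproof}
Let $b=\lambda-a$ and $\cX_+=\{x:b(x)>0\}$. Among nonnegative weights $Q$ on $\cX_+$ with $\sum_xQ(x)b(x)=1$, choose one that minimizes
\begin{align*}
\sigma=\sum_{x,x'}Q(x)Q(x')s(x,x').
\end{align*}
The feasible set is compact. It contains the restriction of $P$ to $\cX_+$ divided by $\EE\max\{b(X),0\}$, and this divisor is at least $\lambda-A$. Therefore
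\begin{align}\label{eq:sigma}
\sigma\le\frac{S}{(M-1)(\lambda-A)^2}\le\frac1{(M-1)\lambda}.
\end{align}
On the support of $Q$, stationarity gives
\begin{align}\label{eq:kkt}
\sum_{x}Q(x)s(x,x')=\sigma\,b(x').
\end{align}
The multiplier is identified as $\sigma$ by multiplying by $Q(x')$ and summing.

Now choose $x_1,\ldots,x_M$ in the support of $Q$ so as to minimize $\sum_ma(x_m)+\sum_{m<m'}s(x_m,x_{m'})$. Let $\lambda_m$ denote the right side of \eqref{eq:load}. Replacing $x_m$ by any $x$ in the support cannot decrease the minimized sum, so
\begin{align*}
\lambda-\lambda_m\ge b(x)-\sum_{m'\ne m}s(x,x_{m'}).
\end{align*}
Multiply by $Q(x)$ and sum over $x$. By \eqref{eq:kkt}, the inequality $b\le\lambda$, and \eqref{eq:sigma},
\begin{align*}
(\lambda-\lambda_m)\sum_xQ(x)\ge1-\sigma\sum_{m'\ne m}b(x_{m'})\ge0.
\end{align*}
Hence $\lambda_m\le\lambda$.
\end{IEEEproof}

The resulting bounds are expressed through the function
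\begin{align}
g(\tau)=\begin{cases}\dfrac1{1-\tau/4},&0<\tau\le2,\\[2mm] \tau,&\tau\ge2.\end{cases}
\end{align}

\begin{theorem}[Arbitrary channels]\label{thm:general}
For any channel, any $P$, any $M\ge2$ and any $\mu>0$, put $\theta=(M-1)/\mu$. Then
\begin{align}
\ed(M)&\le g(2\theta)\,\rho(\mu),\\
\er(M)&\le g(\pi\theta/2)\,\rho(\mu).
\end{align}
In particular,
\begin{align}
\ed(M)\le2\,\epsilon_{\mathrm{RCU}^*},\qquad\er(M)\le\frac8{8-\pi}\,\epsilon_{\mathrm{RCU}^*}.
\end{align}
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:split} and~\ref{lem:pi},
\begin{align}\label{eq:StauB}
S\le\tau B,\qquad\tau=\begin{cases}2\theta,&s=\sd,\\ \pi\theta/2,&s=\sr.\end{cases}
\end{align}
By Lemmas~\ref{lem:dec} and~\ref{lem:select}, it suffices to check \eqref{eq:cond} for $\lambda=g(\tau)(A+B)$. We have $\lambda>A$, since $g>1$ and $A+B>0$. If $\tau\le2$, then
\begin{align*}
\lambda-A=B+\frac{\lambda\tau}4\ge\sqrt{\lambda\tau B}\ge\sqrt{\lambda S}.
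\end{align*}
If $\tau\ge2$, then $(\lambda-A)^2\ge\lambda(\lambda-2A)\ge\lambda\tau B\ge\lambda S$. The last statement is the case $\theta=1$.
\end{IEEEproof}

\subsection{Relation to Other Bounds}

Expurgating a code with $\mu+1$ words down to $M$ words gives the factor $(\mu+1)/(\mu+2-M)$ in front of $\rho(\mu)$. For fixed $\theta<1$ and large $M$, this is about $1/(1-\theta)$. Theorem~\ref{thm:general} replaces it by
\begin{align*}
\frac1{1-\theta/2}\qquad\text{and}\qquad\frac1{1-\pi\theta/8}
\end{align*}
for deterministic and randomized decoders, respectively. Section~\ref{sec:lower} shows that both are best possible for every such $\theta$.

\begin{remark}
Elkayam and Feder~\cite{EF} tighten RCU$^*$ by replacing the weight $1/2$ of a tie with a dither $\xi$, uniform on $[0,1]$. Theorem~\ref{thm:general} also holds for the resulting smaller function $\rho$. To see this, regard $(x,\xi)$ as the input. For fixed $y$ the variable $u$ is now uniform on $[0,1]$, and $\tV$ is almost surely a nonincreasing function of it, so $\EE\min\{F,\bar F\}=2\EE[Fu]$ as in \eqref{eq:minid}. Lemma~\ref{lem:dec} used only $\tV\le V$. Finally, only finitely many rows $\tV(\cdot|x,\xi)$ occur, so Lemma~\ref{lem:select} applies. The lower bounds of Section~\ref{sec:lower} remain valid when $\rho$ is decreased, so the constants for arbitrary channels are exact for this bound too.
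\end{remark}

\section{Symmetric Channels}

\subsection{Transitive and Pair-Symmetric Channels}

When all inputs look alike, the whole loss can be moved from the error probability to the number of codewords. It then amounts to one bit for a deterministic decoder, and to $\log_2(\pi/2)\approx0.65$ bit for a randomized one.

\begin{theorem}[Symmetric channels]\label{thm:sym}
Let $P$ be uniform and $M\ge2$. For a transitive channel,
\begin{align}
\ed(M)&\le\rho\big(2(M-1)\big),\label{eq:trd}\\
\er(M)&\le\rho\big(\tfrac\pi2(M-1)\big)\le\tfrac\pi2\,\epsilon_{\mathrm{RCU}^*}.\label{eq:trr}
\end{align}
For a pair-symmetric channel,
\begin{align}\label{eq:ps}
\er(M)\le\epsilon_{\mathrm{RCU}^*}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Symmetries preserve $u$, and hence $\tV$, $a$, $\sd$ and $\sr$. So $a(x)=A$ for all $x$, and $\EE\,s(X,x')$ does not depend on $x'$ for either choice of $s$. Take a codebook that minimizes $\sum_{m<m'}s(x_m,x_{m'})$ over $\cX^M$. Comparing $x_m$ with a uniformly drawn replacement gives
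\begin{align}\label{eq:exchange}
\sum_{m'\ne m}s(x_m,x_{m'})\le\sum_{m'\ne m}\EE\,s(X,x_{m'})=S.
\end{align}
By Lemma~\ref{lem:dec} and \eqref{eq:StauB}, $\epsilon_m\le A+\tau B$. Choosing $\mu$ so that $\tau=1$ proves \eqref{eq:trd} and \eqref{eq:trr}.

For \eqref{eq:ps}, take $\mu=M-1$, $s=\sd$, and the ML decoder with uniform tie-breaking. A tie with $\ell$ competitors is lost with probability $\ell/(\ell+1)\le\ell/2$. Thus
\begin{align}\label{eq:wload}
\epsilon_m\le A+\sum_{m'\ne m}w(x_m,x_{m'}),
\end{align}
where
\begin{align*}
w(x,x')=\sum_y\tV(y|x)\big(&\ind{V(y|x')>V(y|x)}\\
&+\tfrac12\ind{V(y|x')=V(y|x)}\big).
\end{align*}
Since truncation removes only the smallest likelihoods, $w(x,x')+w(x',x)=\sd(x,x')$. A symmetry that exchanges $x$ and $x'$ shows that the two terms are equal, so $w=\sd/2$. By \eqref{eq:exchange}, the right side of \eqref{eq:wload} is at most $A+S/2=A+B$.
\end{IEEEproof}

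\subsection{Additive Channels}

In characteristic two, the coins in the last decoder can be dispensed with. We make the pairwise comparison process of \cite[Remark~1]{HKE} deterministic. Neither linearity nor a special value of $M$ is needed.

\begin{theorem}\label{thm:char2}
Consider an additive channel over $\FF_q^n$ with $q$ even, any noise distribution, and uniform $P$. For every $M\ge2$ such that $\epsilon_{\mathrm{RCU}^*}<1/2$,
\begin{align}
\ed(M)\le\epsilon_{\mathrm{RCU}^*}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Translation by $x+x'$ exchanges $x$ and $x'$, so the channel is pair-symmetric. Take the codebook used for \eqref{eq:ps}. Its words are distinct. Indeed, $w(x,x)=(1-A)/2$, so a repeated word would make the right side of \eqref{eq:wload} at least $1/2$.

For each pair $m<m'$, consider the outputs at which $x_m$ and $x_{m'}$ have equal likelihood. The map $y\mapsto y+x_m+x_{m'}$ is an involution of this set without fixed points, and it preserves the common value of $\tV$. In each of its orbits, award one output to $m$ and the other to $m'$. At all other outputs, award the comparison to the more likely codeword. The $\tV(\cdot|x_m)$-mass of the outputs at which $m$ loses to $m'$ is then exactly $w(x_m,x_{m'})$, and likewise with $m$ and $m'$ interchanged.

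Decide on the message that wins all its comparisons, or on any most likely message if there is none. By the union bound, \eqref{eq:wload} holds for this deterministic decoder.
\end{IEEEproof}

\begin{remark}
The statement is false in odd characteristic. Take $M=2$, and noise on $\FF_3$ that is close to uniform but not uniform. Then $\epsilon_{\mathrm{RCU}^*}<1/2$. However, a deterministic decoder gives some message at most one of the three outputs, so $\ed(2)$ is close to $2/3$.
\end{remark}

\subsection{The Gaussian Channel}\label{sec:gauss}

Consider $n$ uses of the real Gaussian channel with unit noise variance, where every codeword satisfies $\|x\|^2\le n\Gamma$. Let $C_\Gamma$ and $V_\Gamma$ be its capacity and dispersion, let $\Phi$ be the standard normal distribution function, and put
\begin{align*}
\Psi_n(\epsilon)=nC_\Gamma+\sqrt{nV_\Gamma}\,\Phi^{-1}(\epsilon)+\tfrac12\log n.
\end{align*}
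By \cite[Thm.~54]{PPV}, a code with error probability $\epsilon$ has $\log M\le\Psi_n(\epsilon)+O(1)$. The lower bound given there, which holds for maximal error, lacks the term $\frac12\log n$. Tan and Tomamichel~\cite{TT} closed this gap for average error. Expurgating their code with a slack of order $n^{-1/2}$ in $\epsilon$ loses the same term again.

\begin{corollary}
For fixed $\Gamma>0$ and $0<\epsilon<1$, the largest $M$ with $\ed(M)\le\epsilon$ satisfies $\log M=\Psi_n(\epsilon)+O(1)$.
\end{corollary}
\begin{IEEEproof}
Let $P$ be uniform on the sphere $\|x\|^2=n\Gamma$. Lemmas~\ref{lem:split} and~\ref{lem:dec} hold with integrals in place of sums over $y$. Rotations preserve $\tV$ and act transitively on the sphere. They also act continuously on $L^1(\mathbb R^n)$, so $\sd$ is continuous, and the minimizing codebook in \eqref{eq:exchange} exists by compactness. Hence \eqref{eq:trd} holds.

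It is shown in \cite[Sec.~IV]{TT} that, for this $P$ and all large $n$, the RCU expression
\begin{align*}
\EE\min\big\{1,\mu\,\PP\big(V(Y|\bar X)\ge V(Y|X)\,\big|\,X,Y\big)\big\}
\end{align*}
is at most $\epsilon$ for some $\mu$ with $\log\mu=\Psi_n(\epsilon)+O(1)$. This expression is at least $\rho(\mu)$. Take $M=\lfloor\mu/2\rfloor+1$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Two Codewords}

We now show that the constant $\pi$ is a property of the problem and not of the likelihood decoder. The channel must be such that no pair of inputs is better than the others. In addition, each pair must be confusable at a single likelihood ratio, so that no decoder can balance its two errors more cheaply than the likelihood decoder does. We arrange this through tuples whose differences lie in prescribed classes. The idea follows Wilson's difference families~\cite{Wilson}, with a random coloring in place of cyclotomic classes.

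\begin{proposition}\label{prop:seed}
For every $\eta>0$ there is a transitive channel for which, under the uniform input,
\begin{align}
\rho(1)\le\eta\quad\text{and}\quad\er(2)\ge\Big(\frac\pi2-\eta\Big)\rho(1).
\end{align}
\end{proposition}
\begin{IEEEproof}
Fix $k\ge3$. With $i$ and $j$ ranging over $\{1,\ldots,k\}$, define
\begin{gather*}
\zeta=\sum_i\frac1{i^2},\qquad H=\sum_{i\ne j}\frac1{i^2+j^2},\\
D=\sum_{i,j}\frac1{\max\{i,j\}^2}.
\end{gather*}
For $i\neq j$ let $p_{ij}=1/(H(i^2+j^2))$, and let $\Pi=\prod_{i<j}p_{ij}$. The $p_{ij}$ form a symmetric probability distribution on ordered pairs, which we call colors. Let $N$ be a large prime. Until the last step, asymptotic notation refers to $N\to\infty$ with $k$ fixed.

\emph{Step 1: The coloring.} For $d=1,\ldots,(N-1)/2$, draw colors $\chi(d)$ independently from $(p_{ij})$. If $\chi(d)=(i,j)$, set $\chi(-d)=(j,i)$. Call $y\in\FF_N^k$ a \emph{list} if its entries are distinct and $\chi(y_j-y_i)=(i,j)$ for all $i\ne j$. For $d\ne0$ of color $(i,j)$, let $\Lambda(d)$ be the number of lists with $y_i=0$ and $y_j=d$. We claim that, with probability tending to one, uniformly in $d$,
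\begin{align}\label{eq:count}
\Lambda(d)=(1+o(1))\,N^{k-2}\,\Pi/p_{ij}.
\end{align}

Fix $d$ and condition on $\chi(d)=(i,j)$. There are $N^{k-2}$ tuples with $y_i=0$ and $y_j=d$. In all but $O(N^{k-3})$ of them, the $\binom k2$ differences are nonzero and distinct up to sign. This is because each of the $O(1)$ possible coincidences either forces $d=0$ or is a nontrivial linear equation in the free entries. Each tuple without coincidences is a list with probability $\Pi/p_{ij}$. So the conditional mean of $\Lambda(d)$ is $N^{k-2}\Pi/p_{ij}+O(N^{k-3})$.

Changing the color of one pair $\pm e\ne\pm d$ affects only tuples in which a difference involving a free entry equals $\pm e$. There are $O(N^{k-3})$ of these. By the bounded-differences inequality~\cite{McD}, a deviation of $N^{k-9/4}$ from the mean has probability at most
\begin{align*}
2\exp\Big(-\frac{2N^{2k-9/2}}{N\cdot O(N^{2k-6})}\Big)=e^{-\Omega(\sqrt N)}.
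\end{align*}
A union bound over $d$ proves the claim.

By the law of large numbers, we may also assume that $(1+o(1))Np_{12}$ elements have color $(1,2)$. Fix a coloring with both properties. Summing \eqref{eq:count} over these elements, the number of lists with $y_1=0$ is
\begin{align}\label{eq:total}
\Lambda_0=(1+o(1))\,N^{k-1}\,\Pi.
\end{align}
A translate of a list is a list. Hence there are $N\Lambda_0$ lists, and for each $x$ and $i$, exactly $\Lambda_0$ of them have $y_i=x$.

\emph{Step 2: The channel.} The inputs are the elements of $\FF_N$, the outputs are the lists, and
\begin{align}
V(y|x)=\begin{cases}\dfrac1{i^2\zeta\Lambda_0},&y_i=x,\\[2mm]0,&x\text{ does not appear in }y.\end{cases}
\end{align}
Each row sums to one. Translations are symmetries, so the channel is transitive. For $\mu=1$ nothing is truncated, since $u\le1$. Lemma~\ref{lem:split} therefore gives
\begin{align}\label{eq:rho1}
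\rho(1)=\frac1{2N^2}\cdot N\Lambda_0\cdot\frac D{\zeta\Lambda_0}=\frac D{2N\zeta}.
\end{align}

\emph{Step 3: Every pair is bad.} Two equal codewords have maximal error probability at least $1/2$. Let $x\ne x'$, put $d=x'-x$, and let $\chi(d)=(i,j)$. Every list that contains both inputs has $x$ in position $i$ and $x'$ in position $j$, and there are $\Lambda(d)$ such lists. Their total probabilities under $x$ and under $x'$ are
\begin{align*}
\alpha=\frac{\Lambda(d)}{i^2\zeta\Lambda_0},\qquad\beta=\frac{\Lambda(d)}{j^2\zeta\Lambda_0},
\end{align*}
and each is spread evenly over these lists. For any decoder, let $r$ be its probability of choosing $x$, averaged over these lists. The two error probabilities are at least $\alpha(1-r)$ and $\beta r$. By \eqref{eq:count} and \eqref{eq:total}, the larger one is at least
\begin{align}\label{eq:pair}
\frac{\alpha\beta}{\alpha+\beta}=\frac{\Lambda(d)}{(i^2+j^2)\zeta\Lambda_0}=(1+o(1))\frac H{N\zeta}.
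\end{align}
The colors were weighted so that this value does not depend on the pair.

\emph{Step 4: The constant.} By \eqref{eq:rho1} and \eqref{eq:pair}, $\rho(1)\to0$ and $\er(2)/\rho(1)\ge(1+o(1))\,2H/D$. Finally, as $k\to\infty$,
\begin{align*}
D&=\sum_{j=1}^k\frac{2j-1}{j^2}=2\ln k+O(1),\\
H&=2\sum_{j=2}^k\frac1j\Big(\int_0^1\frac{dz}{1+z^2}+O\big(\tfrac1j\big)\Big)=\frac\pi2\ln k+O(1).
\end{align*}
Thus $2H/D\to\pi/2$. Choose $k$ large, and then $N$ large.
\end{IEEEproof}

\begin{remark}
This channel is additive up to side information at the receiver. Regard the offsets $(y_j-y_1)_j$ as a state. The state is independent of the input, and $y_1$ is the input plus a noise whose law depends only on the state.
\end{remark}

\subsection{Any Number of Codewords}

The sum of several channels is the channel whose input and output alphabets are the disjoint unions of theirs. Sums turn the two-codeword example into examples of every size.

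\begin{theorem}[Tightness]\label{thm:lower}
Fix $\theta>0$ and $\eta>0$, and let $\mu=(M-1)/\theta$.
\begin{enumerate}
\item For every $M\ge2$, there is a pair-symmetric channel with
\begin{align*}
\ed(M)&\ge(2\theta-\eta)\rho(\mu),\\
\er(M)&\ge(\theta-\eta)\rho(\mu),
\end{align*}
and there is a transitive channel with
\begin{align*}
\er(M)\ge(\pi\theta/2-\eta)\rho(\mu).
\end{align*}
In both cases $P$ is uniform.
\item For every sufficiently large $M$, there are a channel and an input distribution with
\begin{align*}
\er(M)\ge\big(g(\pi\theta/2)-\eta\big)\rho(\mu).
\end{align*}
The same holds with $\ed(M)$ and $g(2\theta)$ in place of $\er(M)$ and $g(\pi\theta/2)$.
\end{enumerate}
All these channels can be chosen so that $\rho(\mu)\le\eta$.
\end{theorem}
\begin{IEEEproof}
We start from a \emph{seed} channel. Let $v$ be its value of $\rho(1)=\EE\,u(X,Y)$ under the uniform input. Let $t$ be a lower bound on its two-codeword maximal error probability, for the type of decoder considered.

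The $N$-ary erasure channel with erasure probability $\gamma$ is pair-symmetric and has $v=\gamma/2+(1-\gamma)/(2N)$. The erasure symbol must be shared by the two messages. So we may take $t=\gamma$ for deterministic decoders and $t=\gamma/2$ for randomized ones. Together with Proposition~\ref{prop:seed}, this gives seeds with $t$ arbitrarily small and $t/v$ arbitrarily close to $c$, where $c=2$, $1$ or $\pi/2$, respectively.

In a sum, any code with two words in the same copy of the seed has maximal error probability at least $t$. Moreover, if a copy carries total input probability $p$, spread uniformly, then $u$ equals $p$ times its value in the seed wherever $V(y|x)>0$ in that copy.

For the first part, take the sum of $M-1$ copies. It is transitive if the seed is. It is also pair-symmetric if the seed is: to exchange $x$ in one copy with $x'$ in another, exchange the two copies and apply in both a symmetry of the seed that exchanges $x$ and $x'$. Two of the $M$ codewords lie in the same copy, so the maximal error probability is at least $t$. On the other hand,
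\begin{align*}
\rho(\mu)\le\mu\,\EE\,u=\frac{\mu v}{M-1}=\frac v\theta.
\end{align*}
The ratio is at least $\theta t/v$, which is arbitrarily close to $c\theta$.

For the second part, let $c=\pi/2$ or $c=2$, and put $L=\lceil\sqrt M\rceil$ and $K=M-L$. Take the sum of $K$ copies of the seed and one $J$-ary erasure channel with erasure probability $t$. Consider any code of size $M$. If no two words lie in the same copy of the seed, then at least $L$ words are inputs of the erasure channel. One of these is chosen with probability at most $1/L$ when an erasure is received. In either case,
\begin{align}\label{eq:maxlow}
\max_m\epsilon_m\ge t\,(1-1/L).
\end{align}

Spread input probability $\delta$ uniformly over the copies of the seed, and $1-\delta$ uniformly over the inputs of the erasure channel. Bound $\min\{1,\mu u\}$ by $1$ at the erasure symbol of the added channel, and by $\mu u$ elsewhere. This gives
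\begin{align}\label{eq:rhoup}
\rho(\mu)\le\frac{\delta^2\mu v}K+(1-\delta)t+\frac\mu{2J}.
\end{align}
Note that $\mu/K\to1/\theta$ as $M\to\infty$. Choose the seed first, then $M$ large, and then $J$ large. The right side of \eqref{eq:rhoup}, divided by $t$, is then arbitrarily close to
\begin{align*}
\frac{\delta^2}{c\theta}+1-\delta.
\end{align*}
For $\delta=\min\{1,c\theta/2\}$ this equals $1/g(c\theta)$. Comparing with \eqref{eq:maxlow} proves the second part. In both parts, $\rho(\mu)$ is small when $t$ is.
\end{IEEEproof}

With $\theta=1$, Theorems~\ref{thm:general}, \ref{thm:sym} and~\ref{thm:lower} give all the entries of Table~\ref{tab}. Other values of $\theta$ show that the factors $2$ and $\pi/2$ inside $\rho$ in \eqref{eq:trd} and \eqref{eq:trr} cannot be reduced. Since $g>1$, they also show that on arbitrary channels no fixed number of sacrificed bits makes the bound valid for maximal error.

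\begin{remark}
The constant $8/(8-\pi)$ is a supremum over $M$, approached as $M\to\infty$. The other entries of Table~\ref{tab} are exact for each $M$. The extremal channels are tailored single-letter channels, and we do not claim that a fixed memoryless channel approaches these ratios as the blocklength grows. For additive channels of odd characteristic, with $M$ not a power of the field size, Theorem~\ref{thm:sym} bounds the ratios by $2$ and $\pi/2$, but we have not determined their exact values.
\end{remark}

\end{document}
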